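# Testable learning of sparse halfspaces with a reject option

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a polynomial time procedure that learns an $s$-sparse halfspace in $\mathbb R^M$ under arbitrary label noise and checks its own assumptions on the design. Up to logarithmic factors it uses $s^4/\varepsilon$ observations and $s$ labels. With a reject option of small constant cost, its risk is within $\varepsilon$ of the error of the best sparse halfspace. We show that no efficient statistical query algorithm improves on the order $s^4/\varepsilon$.

## 1. Introduction

Let $(X,Y)$ take values in $\mathbb R^M\times\{-1,+1\}$, where $M$ may be much larger than the sample size. We wish to predict $Y$ as well as the best homogeneous halfspace that uses $s$ coordinates. Its error is

$$\mathrm{opt}=\min\big\{\mathbb P\{Y\,v\cdot X<0\}:\ |v|_2=1,\ |v|_0\le s\big\}.\tag{1}$$

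Our classifiers are pairs $(w,\tau)$ that predict $\mathrm{sgn}(w\cdot x)$ when $|w\cdot x|>\tau$ and reject $x$ otherwise. With a cost $0<d\le1/2$ for rejecting, the risk is

$$R(w,\tau)=\mathbb P\{Y\,w\cdot X<-\tau\}+d\,\mathbb P\{|w\cdot X|\le\tau\},\tag{2}$$

as in [5, 25]. Nothing is assumed about the law of $Y$ given $X$.

If the design, that is, the law of $X$, is isotropic and log-concave, then error $O(\mathrm{opt})+\varepsilon$ can be reached in polynomial time with a sample size polylogarithmic in $M$, see [23, 24, 26]. These guarantees take the assumption on the design on trust. The model of *testable learning* [22] removes this trust. A procedure may *decline* the data set as a whole, and it must meet two requirements.

* *Soundness.* For every law of $(X,Y)$, the probability that it returns a classifier violating the promised risk bound is at most $\delta$.
* *Completeness.* If the design belongs to a specified class, the probability that it declines is at most $\delta$.

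Polynomial time procedures of this kind, with error $O(\mathrm{opt})+\varepsilon$, are known for Gaussian designs [8, 9] and strongly log-concave designs [14, 15]. Their sample sizes are polynomial in $M$. Can the assumptions still be checked in polynomial time when the sample size is polylogarithmic in $M$, and at what price? To our knowledge this question has been open. We show that they can, and that the dependence on $s$ rises from linear to quartic.

Section 2 describes the procedure. For costs $d$ below a constant, it is sound for the oracle inequality

$$R(\widehat w,\widehat\tau)\le\mathrm{opt}+\varepsilon,\tag{3}$$

and it is complete for all designs that satisfy two moment conditions. The checks use only unlabelled data, and the number of labels stays linear in $s$. Inequalities of the form (3), with rate $1/\varepsilon$ and no margin condition, were found in [3] and extended to active learning in [21]. Those methods minimize the empirical classification error, which is intractable in general. The oracle-efficient method of [28] relies on a model for the regression function.

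We use several ideas from earlier work. From [21] we take the observation that at each scale either rejecting beats the best classifier or the search can be narrowed. Our update is a perceptron step in a band, as in [1, 23, 27], followed by hard thresholding at an enlarged sparsity level, as in [16]. Checking second and fourth moments in bands is due to [8, 14, 15]. We replace their full-dimensional checks by certificates for sparse directions that need only entrywise accuracy.

Section 3 specializes to log-concave designs and derives bounds for classifiers that never reject. It also shows that efficient statistical query algorithms need order $s^4/\varepsilon$, even if completeness is required only for the Gaussian design and any constant is allowed in front of $\mathrm{opt}$. In contrast, order $s/\varepsilon$ suffices, up to logarithms, if one gives up either polynomial time [3] or the checks [26]. The closest precedent for the exponent four is robust sparse mean estimation with unknown covariance [7].

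Section 4 contains the proofs of the theorems.

## 2. An oracle inequality under checked assumptions

### 2.1. Preliminaries

Throughout, $M\ge2$, $1\le s\le M$ and $0<\varepsilon,\delta\le1/2$. A vector is $k$-sparse if it has at most $k$ non-zero entries, and $u_J$ is $u$ with the entries outside $J$ set to zero. For a matrix, $|\cdot|_\infty$ is the largest absolute entry and $|\cdot|_F$ is the Frobenius norm. The minimum in (1) is attained, by lower semicontinuity, and we fix a minimizer $w^*$.

For a symmetric matrix $G$, define

$$\Lambda_k(G)=\inf_{E=E^{\top}}\big\{\lambda_{\max}(G-E)+k|E|_\infty\big\}.$$

Since $u^\top Eu\le|E|_\infty|u|_1^2$, every $k$-sparse unit vector $u$ and every symmetric $G'$ satisfy

$$u^\top Gu\ \le\ \Lambda_k(G)\ \le\ \lambda_{\max}(G')+k|G-G'|_\infty.\tag{4}$$

Taking for $E$ the off-diagonal part of $G$ gives a mutual coherence estimate of the kind used in [25, Lemma 7]. Optimizing over $E$ gives the dual of the semidefinite relaxation in [6], see also [2]. This optimization allows the design to be unknown.

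### 2.2. Assumptions

The procedure takes two numbers $K\ge2$ and $\kappa\ge1$ as input. They describe the designs that it must accept. For a unit vector $w$ and $0<r\le\infty$, let $B(w,r)=\{x:|w\cdot x|\le r\}$.

**Condition 1.** *For every band $B=B(w,r)$, unit vector $u$ and $q\ge2$,*

$$\frac{\min(r,1)}K\le\mathbb P(B)\le Kr,\qquad \mathbb E[(u\cdot X)^2\mid B]\le K,\qquad \mathbb E[|u\cdot X|^q\mid B]\le(Kq)^q .$$

*If $u\perp w$, then also $\mathbb E[(u\cdot X)^2\mid B]\ge1/K$.*

**Condition 2.** *For every band $B$ and every $M\times M$ matrix $S$,*

$$\mathrm{Var}(X^\top SX\mid B)\le\kappa|S|_F^2 .$$

The first condition involves only two-dimensional marginals. The second follows from a Poincaré inequality on bands. Neither is needed for soundness.

### 2.3. The procedure

We make no attempt to optimize the constants

$$a=\frac1{7K^3\sqrt\kappa},\qquad b=\frac a{32},\qquad \eta=\frac a{32K},\qquad \gamma=\frac{\eta a}{16},$$

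$$\nu=\frac{a^2b}{512K^2},\qquad A=\frac{24K^2}\nu,\qquad d_0=\frac\nu{64KA}.$$

Put $m=s+\lceil s/\gamma^2\rceil$ and $k=3m$. The map $H$ retains the $\min(m,M)$ entries of a vector that are largest in absolute value, and sets the others to zero. The scales and thresholds are

$$\sigma_t=\sqrt2\,(1-\gamma)^{t-1},\qquad \tau_t=A\sigma_t,\qquad t=0,\dots,T,$$

where $T$ is the first index with $\sigma_T\le\varepsilon$. The sample sizes are

$$L=\Big\lceil\log\frac{20M^4(T+1)}{\varepsilon\delta}\Big\rceil,\qquad n_t=\Big\lceil\frac{C_0(s^4L+s^2L^5)}{\sigma_t}\Big\rceil,\qquad N=8L\lceil C_0s\rceil .$$

Here $C_0=(K\kappa)^{c_0}$ for a sufficiently large universal constant $c_0$.

We construct candidates $(w_t,\tau_t)$, starting from $w_0=0$, which rejects every point. Let $\ell_t(x,y)\in\{0,d,1\}$ be the loss of candidate $t$ and $R_t=R(w_t,\tau_t)$ its risk. Stage $t=0,\dots,T$ has three steps.

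*Step 1: check.* Draw a fresh pool of $n_t$ observations, without looking at the labels, and let $\mathbb P_n$ be its empirical measure. Set

$$B_t=\{x:|w_t\cdot x|\le b\sigma_t\},\qquad Q=\mathbb P_n(\,\cdot\mid B_t),\qquad z=x-(w_t\cdot x)w_t .$$

Let $\widehat\Sigma=Q[zz^\top]$ and let $\widehat\Gamma$ be the covariance matrix of $z\otimes z$ under $Q$. Decline unless

$$\mathbb P_n(B_t)\ge\frac{b\sigma_t}{2K}\tag{5}$$

and

$$\Lambda_k(\widehat\Sigma)\le2K,\qquad \Lambda_k(-\widehat\Sigma-w_tw_t^\top)\le-\frac1{2K},\qquad \Lambda_{k^2}(\widehat\Gamma)\le2\kappa.\tag{6}$$

For $t\ge1$, let $D_t$ be the set of $x$ at which candidate $t$ rejects or differs from candidate $t-1$, and set

$$\omega(x)=\frac{\tau_t^2}{\max\{\tau_t^2,(w_t\cdot x)^2\}},\qquad \widehat\Omega=\frac1{\tau_t}\mathbb P_n[\omega(x)xx^\top].$$

In that case, decline also unless

$$\mathbb P_n(D_t)\le8K\tau_t,\qquad \Lambda_k(\widehat\Omega)\le3K^2.\tag{7}$$

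*Step 2: update.* Draw $N$ pool points independently from $Q$ and request their labels. Split them into $8L$ equal groups, and let $\widetilde g$ be the coordinatewise median of the group averages of $yz$. Put

$$\widehat g=\widetilde g-(w_t\cdot\widetilde g)w_t,\qquad \xi=w_t+\eta\sigma_t\widehat g,\qquad w_{t+1}=H(\xi)/|H(\xi)|_2 .$$

If $H(\xi)=0$, take any coordinate vector for $w_{t+1}$.

*Step 3: compare.* For $t\ge1$, draw $N$ pool points independently from $\mathbb P_n(\,\cdot\mid D_t)$ and request their labels. Let $\widehat\Delta_t$ be $\mathbb P_n(D_t)$ times their average of $\ell_t-\ell_{t-1}$, with $\widehat\Delta_t=0$ if $\mathbb P_n(D_t)=0$.

If no stage declines, return the candidate $(\widehat w,\widehat\tau)$ whose index $t\in\{0,\dots,T\}$ minimizes

$$-\sum_{j=t+1}^T\widehat\Delta_j+\frac{\nu\sigma_t}4.\tag{8}$$

In (6) and (7), each infimum is replaced by the value at some $E$ that comes within $1/(4K)$ of it. The first inequality in (4) remains true for this value. The matrices $\widehat\Sigma,\widehat\Gamma,\widehat\Omega$ are positive semidefinite, and we may decline at once if a diagonal entry exceeds its threshold. The remaining convex programs have bounded entries and can be solved to this accuracy in polynomially many arithmetic operations.

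### 2.4. Oracle inequality and sample size

The risk bound holds without any assumption on the distribution.

**Theorem 1.** *Let $0<d\le d_0$. For every law of $(X,Y)$, with probability at least $1-\delta$, the procedure either declines or returns an $m$-sparse $\widehat w$ and a threshold $\widehat\tau$ with*

$$R(\widehat w,\widehat\tau)\le\mathrm{opt}+\varepsilon .$$

The two conditions ensure that a classifier is returned.

**Theorem 2.** *Under Conditions 1 and 2, for any law of $Y$ given $X$, the procedure declines with probability at most $\delta$. On every input it uses at most*

$$(K\kappa)^C\,\frac{s^4L+s^2L^5}{\varepsilon}\ \text{ observations}\qquad\text{and}\qquad (K\kappa)^C\,sL\log\frac1\varepsilon\ \text{ labels},$$

*where $C$ is universal and $L=O(\log(K\kappa M/(\varepsilon\delta)))$. Its running time is polynomial in $M$, $K$, $\kappa$, $1/\varepsilon$ and $\log(1/\delta)$.*

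The fourth power comes from the last check in (6). The vector $u\otimes u$ has order $s^2$ non-zero entries, so (4) calls for entrywise accuracy of order $s^{-2}$.

## 3. Example: log-concave designs

A design is isotropic if it has mean zero and identity covariance. It is $\lambda$-strongly log-concave if its density is $\exp(-\lambda|x|_2^2/2)$ times a log-concave function.

**Lemma 3.** *Every isotropic log-concave design satisfies Condition 1 with a universal $K$, and Condition 2 with $\kappa=O(\log M)$. If it is also $\lambda$-strongly log-concave, one may take $\kappa=O(1/\lambda)$.*

*Proof.* Project $X$ onto a plane containing $w$ and $u$. The density $f$ of the projection satisfies $c\mathbf 1\{|x|_2\le c\}\le f(x)\le Ce^{-c|x|_2}$ with universal constants, see [18, 19]. Integrating over the band shows that $\mathbb P(B)$ is of order $\min(r,1)$ and that $\mathbb E[|u\cdot X|^q\mathbf 1_B]\le(C'q)^q\min(r,1)$. For $u\perp w$ it also gives $\mathbb E[(u\cdot X)^2\mathbf 1_B]\ge c'\min(r,1)$. This proves Condition 1.

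The law of $X$ given $B$ is log-concave, with second moment matrix at most $KI$. If $C_P$ is its Poincaré constant, then

$$\mathrm{Var}(X^\top SX\mid B)\le C_P\,\mathbb E[|(S+S^\top)X|_2^2\mid B]\le4KC_P|S|_F^2 .$$

By [17], the Poincaré constant of a log-concave law on $\mathbb R^M$ is at most $C\log M$ times the largest eigenvalue of its covariance. Strong log-concavity is preserved by conditioning on a convex set, and it gives $C_P\le1/\lambda$ by [4]. □

For universal $K$, the cost $d_0$ is of order $\kappa^{-3}$. Thus (3) holds at a constant cost, and one procedure accepts all isotropic $\lambda$-strongly log-concave designs with a given $\lambda>0$. Some restriction on the cost is needed. At $d=1/2$, (3) amounts to ordinary agnostic learning, which has no polynomial statistical query algorithm even for the Gaussian design [10].

We now remove the reject option. Since $\mathbb P\{Y\,w\cdot X\le0\}\le R(w,\tau)/d$, running the procedure with cost $d_0$ and accuracy $d_0\varepsilon$ gives the following result. If $\widehat w=0$, it can be replaced by any coordinate vector.

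**Corollary 4.** *With the resources of Theorem 2, there is a procedure that is sound for*

$$\mathbb P\{Y\,\widehat w\cdot X\le0\}\le\mathrm{opt}/d_0+\varepsilon$$

*and complete under Conditions 1 and 2. The factor $1/d_0$ is $O(\lambda^{-3})$ for the isotropic $\lambda$-strongly log-concave designs, and $O(\log^3M)$ for the class of all isotropic log-concave designs.*

The leading constant one in (3) also lets us test a noise assumption. This was first done in [13], for Gaussian designs and any constant noise bound below $1/2$, with a sample size polynomial in $M$.

**Corollary 5.** *With the resources of Theorem 2, there is a procedure that is sound for*

$$\mathbb P\{Y\,\widehat w\cdot X\le0\}\le\mathrm{opt}+\varepsilon .$$

*It is complete whenever Conditions 1 and 2 hold and $Y$ is the label of an $s$-sparse homogeneous halfspace, flipped with a probability $\pi(X)\le d_0/2$.*

*Proof.* Run the procedure with cost $d_0$, accuracy $d_0\varepsilon/16$ and confidence parameter $\delta/2$. Then decline if the output rejects more than a fraction $\varepsilon/4$ of $\lceil24\log(2/\delta)/\varepsilon\rceil$ fresh points. Let $p$ be the probability that the output rejects $X$.

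If $p>\varepsilon/2$, the last check passes with probability at most $\delta/2$, by Chernoff's bound. Otherwise the error of $\widehat w$ is at most $R(\widehat w,\widehat\tau)+\varepsilon/2$. This gives soundness.

Under the noise assumption, the conditional risk at $x$ is at least $\pi(x)$ for a prediction and at least $\pi(x)+d_0/2$ for a rejection. Hence $R(\widehat w,\widehat\tau)\ge\mathrm{opt}+d_0p/2$, and the oracle inequality forces $p\le\varepsilon/8$. The last check then fails with probability at most $\delta/2$. The total probability of declining is at most $3\delta/2$, and we rescale $\delta$. □

We turn to the lower bound. A statistical query algorithm with sample size parameter $n$, the VSTAT$(n)$ model of [12], accesses a law $P$ by submitting functions $f(x,y)\in[0,1]$. It receives any number within

$$\max\Big\{\frac1n,\ \sqrt{\frac{Pf\,(1-Pf)}n}\Big\}\tag{9}$$

of the mean $Pf$. It may be adaptive and randomized, and must succeed for all valid answers.

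**Theorem 6.** *Fix $\alpha\ge1$, $0<d\le1/2$ and an integer $j\ge1$. There is $c=c(\alpha,d,j)>0$ with the following property. Let $\varepsilon\le c$, $s\ge1/c$, $M\ge2s^2$ and*

$$n\le c\,s^4/\varepsilon .$$

*Then no algorithm making at most $M^j$ queries with parameter $n$ is both sound for the risk bound $\alpha\,\mathrm{opt}+\varepsilon$ and complete for the design $N(0,I)$, with $\delta=1/3$. Its output may be any classifier, with or without a reject option.*

## 4. Proofs

We write $C_*$ for quantities bounded by a universal power of $K\kappa$ that do not depend on $C_0$. In particular, $k\le C_*s$.

### 4.1. Proof of Theorem 1

At stage $t$, let $g=Q[yz]$, computed with the hidden labels, and define the events

$$E_t=\{x\in B_t,\ y\,w^*\cdot x<0\},\qquad W_t=\{|w_t\cdot x|>\tau_t,\ (w_t\cdot x)(w^*\cdot x)\le0\}.$$

**Lemma 7.** *With probability at least $1-\delta/2$, the following hold at every stage whose checks pass. Parts (c) and (d) concern $t\ge1$.*

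(a) *If $\mathbb P(E_t)\le\nu\sigma_t$, then $\mathbb P_n(E_t)\le2\nu\sigma_t$.*

(b) *$|\widetilde g-g|_\infty\le a/(4\sqrt k)$.*

(c) *$\mathbb P(D_t)\le16K\tau_t$. Moreover, $\mathbb P_n(W_t)\le\nu\sigma_t/8$ implies $\mathbb P(W_t)\le\nu\sigma_t/4$.*

(d) *$|\widehat\Delta_t-(R_t-R_{t-1})|\le\nu\gamma\sigma_t/4$.*

*Proof.* Condition on the earlier stages, so that $E_t$, $W_t$ and $D_t$ are fixed. For a fixed event $F$ and $p>0$, Chernoff's bounds give the following. If $\mathbb P(F)\le p$, then $\mathbb P_n(F)>2p$ has probability at most $e^{-n_tp/4}$. If $\mathbb P(F)\ge2p$, then $\mathbb P_n(F)\le p$ has probability at most $e^{-n_tp/4}$. Since $n_t\sigma_t\ge C_0L$, parts (a) and (c) fail with total probability at most $3e^{-L}$.

For (b), condition also on the pool. By (6), each coordinate of $yz$ has variance at most $2K$ under $Q$. A group average is therefore within $2\sqrt{2K/(C_0s)}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, so is the median, with probability at least $1-e^{-L}$. For $c_0$ large, (b) fails with probability at most $Me^{-L}$.

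For (d), the function $f=\ell_t-\ell_{t-1}$ satisfies $|f|\le\mathbf 1_{D_t}$. In view of (c), we need only consider $\mathbb P(D_t)\le16K\tau_t$. The inequalities of Bernstein and Hoeffding give

$$|\mathbb P_nf-\mathbb Pf|\le\sqrt{\frac{32K\tau_tL}{n_t}}+\frac{2L}{n_t},\qquad |\widehat\Delta_t-\mathbb P_nf|\le8K\tau_t\sqrt{\frac{2L}N},$$

except with probability $4e^{-L}$. Both bounds are at most $C_*\sigma_t/\sqrt{C_0}$, which suffices for $c_0$ large.

The total failure probability is at most $(T+1)(M+7)e^{-L}\le\delta/2$. □

The rest of this subsection is deterministic. We work on the event of Lemma 7, at stages whose checks pass.

**Lemma 8.** *If $J$ contains the support of $w_t$ and $|J|\le k$, then*

$$|(\widehat g-g)_J|_2\le a/4,\qquad |\widehat g_J|_2\le2\sqrt K.\tag{10}$$

*For $t\ge1$, the vector $w_{t+1}$ is the projection of $H(\xi)$ onto the unit ball, and $|w_{t+1}-w_t|_2\le\sigma_t$.*

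*Proof.* Let $u$ be a unit vector supported on $J$. Then $u'=u-(u\cdot w_t)w_t$ is supported on $J$ and has norm at most one. Since $g\perp w_t$, we have $u\cdot(\widehat g-g)=u'\cdot(\widetilde g-g)\le a/4$. Also $|u\cdot g|\le(u^\top\widehat\Sigma u)^{1/2}\le\sqrt{2K}$. This proves (10).

For $t\ge1$, the vector $w_t$ is an $m$-sparse unit vector, so $|H(\xi)|_2\ge w_t\cdot\xi=1$. Normalizing $H(\xi)$ therefore projects it onto the unit ball, and cannot increase its distance to a unit vector. Let $J$ be the union of the support of $w_t$ and the indices retained by $H$. As $H(\xi)$ is a best $m$-sparse approximation of $\xi_J$,

$$|w_{t+1}-w_t|_2\le|H(\xi)-w_t|_2\le2|\xi_J-w_t|_2\le4\eta\sqrt K\sigma_t\le\sigma_t.\qquad\square$$

**Lemma 9.** *Suppose that $\mathbb P(E_t)\le\nu\sigma_t$ and, if $t\ge1$, that $|w_t-w^*|_2\le\sigma_t$. Then $|w_{t+1}-w^*|_2\le(1-\gamma)\sigma_t$.*

*Proof.* Let $u\perp w_t$ be a $k$-sparse unit vector. Apply (4) and (6) to $u$ and to $u\otimes u$ to get

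$$\frac1{2K}\le Q(u\cdot z)^2\le2K,\qquad Q(u\cdot z)^4\le2\kappa+4K^2\le6K^2\kappa .$$

Hölder's inequality then yields

$$Q|u\cdot z|\ge\frac{\{Q(u\cdot z)^2\}^{3/2}}{\{Q(u\cdot z)^4\}^{1/2}}\ge a.\tag{11}$$

Put $v=w^*-(w^*\cdot w_t)w_t$, which is $k$-sparse and orthogonal to $w_t$. Let $\beta=b\sigma_t$ if $t\ge1$, and $\beta=0$ if $t=0$. On $B_t$ we have $|w^*\cdot x-v\cdot z|\le\beta$, and hence

$$y\,v\cdot z\ge|v\cdot z|-2\beta-2|v\cdot z|\mathbf 1_{E_t}.$$

By (5) and Lemma 7(a), $Q(E_t)\le4K\nu/b=a^2/(128K)$. The Cauchy–Schwarz inequality bounds the $Q$-mean of $2|v\cdot z|\mathbf 1_{E_t}$ by $a|v|_2/4$. Together with (10) and (11), this gives

$$v\cdot\widehat g\ge a|v|_2/2-2\beta.\tag{12}$$

Let $J_0$ be the set of indices retained in $H(\xi)$, and let $I$ be the part of the support of $w^*$ outside $J_0$. If $I$ is not empty, then $J_0$ contains at least $m-s$ indices outside the support of $w^*$. At each of them $|\xi_i|$ is at least as large as at any index in $I$. Since $|I|\le s\le\gamma^2(m-s)$,

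$$|\xi_I|_2\le\gamma\min\big\{|\xi_{J_0}|_2,\ |(\xi-w^*)_{J_0}|_2\big\}.\tag{13}$$

Suppose first that $t=0$, so that $v=w^*$ and $\xi=\eta\sigma_0\widehat g$. By (10), (12) and (13),

$$w^*\cdot H(\xi)\ge w^*\cdot\xi-|\xi_I|_2\ge\eta\sigma_0\big(a/2-2\gamma\sqrt K\big)>0 .$$

Thus $|w_1-w^*|_2\le\sqrt2=(1-\gamma)\sigma_0$.

Now let $t\ge1$ and $h=|w_t-w^*|_2\le\sigma_t\le\sqrt2$. Then $|v|_2=h\sqrt{1-h^2/4}\ge h/2$. Since $\widehat g\perp w_t$, we also have $(w^*-w_t)\cdot\widehat g=v\cdot\widehat g$. Let $J$ be the union of $J_0$ and the supports of $w_t$ and $w^*$, so that $|J|\le k$. By (10) and (12),

$$\begin{aligned}|(\xi-w^*)_J|_2^2&\le h^2-\tfrac12\eta a\sigma_th+4\eta b\sigma_t^2+4K\eta^2\sigma_t^2\\&\le\big(1-\tfrac12\eta a+\tfrac18\eta a+\tfrac18\eta a\big)\sigma_t^2=(1-4\gamma)\sigma_t^2 .\end{aligned}$$

The second inequality holds because the first bound is convex in $h\in[0,\sigma_t]$ and is larger at $\sigma_t$ than at $0$. Finally, $H(\xi)-w^*=(\xi-w^*)_{J_0\cup I}-\xi_I$, so Lemma 8 and (13) give

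$$|w_{t+1}-w^*|_2\le|H(\xi)-w^*|_2\le(1+\gamma)(1-2\gamma)\sigma_t\le(1-\gamma)\sigma_t.\qquad\square$$

The update can fail only if $w^*$ makes many errors in $B_t$. The next lemma shows that rejecting saves those errors.

**Lemma 10.** *If $t=0$, or if $|w_t-w^*|_2\le\sigma_t$, then*

$$R_t\le\mathrm{opt}-\mathbb P(E_t)+\nu\sigma_t/2 .$$

*Proof.* For $t=0$ we have $\mathbb P(E_0)=\mathrm{opt}$ and $R_0=d\le\nu\sigma_0/2$.

Let $t\ge1$. On $W_t$ we have $|(w^*-w_t)\cdot x|\ge|w_t\cdot x|>\tau_t$, so

$$\mathbf 1_{W_t}\le\omega(x)\{(w^*-w_t)\cdot x\}^2/\tau_t^2.\tag{14}$$

By (4) and (7), $\mathbb P_n(W_t)\le3K^2\sigma_t^2/\tau_t=\nu\sigma_t/8$. Lemma 7(c) now gives

$$\mathbb P(W_t)\le\nu\sigma_t/4,\qquad d\,\mathbb P\{|w_t\cdot X|\le\tau_t\}\le16d_0KA\sigma_t=\nu\sigma_t/4 .$$

A wrong prediction of candidate $t$ outside $W_t$ is also an error of $w^*$. It lies outside $B_t$, because $b\le A$. Such predictions have probability at most $\mathrm{opt}-\mathbb P(E_t)$. Add the three contributions. □

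Suppose now that no stage declines. Let $t^*$ be the first $t<T$ with $\mathbb P(E_t)>\nu\sigma_t$, and put $t^*=T$ if there is none. By Lemma 9 and induction, Lemma 10 applies at $t^*$. It bounds $R_{t^*}+\nu\sigma_{t^*}/2$ by $\mathrm{opt}$ if $t^*<T$, and by $\mathrm{opt}+\nu\sigma_T$ otherwise. Therefore

$$\min_t\{R_t+\nu\sigma_t/2\}\le\mathrm{opt}+\varepsilon.\tag{15}$$

We finish with the usual argument for a penalty that dominates the estimation error, compare [25, Lemma 6]. Write $S_t=-\sum_{j>t}\widehat\Delta_j$. Lemma 7(d) and $\sum_{j>t}\sigma_j\le\sigma_t/\gamma$ give $|S_t-(R_t-R_T)|\le\nu\sigma_t/4$. If $\widehat t$ minimizes (8), then for every $t$,

$$R_{\widehat t}-R_T\le S_{\widehat t}+\nu\sigma_{\widehat t}/4\le S_t+\nu\sigma_t/4\le R_t-R_T+\nu\sigma_t/2 .$$

Theorem 1 follows from (15). □

### 4.2. Proof of Theorem 2

The resource bounds follow from $T\le C_*\log(1/\varepsilon)$ and $\sum_{t\le T}1/\sigma_t\le2/(\gamma\varepsilon)$.

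For completeness, fix a stage $t$ and condition on the earlier ones. By Lemmas 7 and 8, we may discard an event of total probability $\delta/2$ and consider only histories with $|w_t-w_{t-1}|_2\le\sigma_{t-1}\le2\sigma_t$ when $t\ge2$. We show that stage $t$ then declines with probability at most $10M^4e^{-L}\le\delta/(2(T+1))$. At stage $0$, the conditions are used with $r=\infty$.

*Population values.* Let $\Sigma,\Gamma,\Omega$ be the population versions of the three matrices. Conditions 1 and 2 give

$$\lambda_{\max}(\Sigma)\le K,\qquad \lambda_{\max}(-\Sigma-w_tw_t^\top)\le-1/K,\qquad \lambda_{\max}(\Gamma)\le\kappa.\tag{16}$$

For the last bound, note that $z^\top Sz=x^\top\Pi S\Pi x$ for an orthogonal projection $\Pi$.

For $t\ge1$, write $\omega(x)=\int_{\tau_t}^\infty\mathbf 1\{|w_t\cdot x|\le r\}\,2\tau_t^2r^{-3}\,dr$. Since $\mathbb P(B(w_t,r))\le Kr$, every $f\ge0$ satisfies

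$$\mathbb E[\omega f]\le2K\tau_t\sup_r\mathbb E[f\mid B(w_t,r)].\tag{17}$$

In particular, $\lambda_{\max}(\Omega)\le2K^2$.

*The checks on probabilities.* We have $\mathbb P(B_t)\ge b\sigma_t/K$. For $t\ge2$, a point of $D_t$ is either rejected by one of the two candidates or receives opposite predictions. Using (14) with $w_{t-1}$ in place of $w^*$,

$$\mathbb P(D_t)\le K\tau_{t-1}+K\tau_t+2K^2(2\sigma_t)^2/\tau_t\le4K\tau_t .$$

For $t=1$ the same bound holds because $4K\tau_1\ge1$. By Chernoff's bounds, (5) and the first check in (7) each fail with probability at most $e^{-L}$.

*The checks on matrices.* We use Rosenthal's inequality in the form given by [20, Theorem 4.1]. The average $\bar Z$ of $n$ independent copies of $Z$ satisfies, for $L\ge2$,

$$\|\bar Z-\mathbb EZ\|_L\le C\Big\{\sqrt{L\,\mathbb EZ^2/n}+L\,n^{1/L-1}\|Z\|_L\Big\},\tag{18}$$

where $\|Z\|_L=(\mathbb E|Z|^L)^{1/L}$. By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-L}$. Since $n_t\le C_0e^{8L}$, we have $n^{1/L}\le e^8\sqrt{C_0}$ for all $n\le n_t$.

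Condition on which pool points fall in $B_t$. They are then independent with law $\mathbb P(\,\cdot\mid B_t)$, and under (5) their number is at least $C_0(s^4L+s^2L^5)/C_*$. By Condition 1 and Hölder's inequality, a product $Z$ of two or four coordinates of $z$ satisfies $\mathbb EZ^2\le C_*$ and $\|Z\|_L\le C_*L^4$ under this law. Hence (18) gives

$$\max\big\{|\widehat\Sigma-\Sigma|_\infty,\ |\widehat\Gamma-\Gamma|_\infty\big\}\le\frac{C_*}{\sqrt{C_0}\,s^2},\tag{19}$$

except with probability $(M^2+M^4)e^{-L}$. Here we used that an entry of $\widehat\Gamma$ is a fourth moment minus a product of two entries of $\widehat\Sigma$, and that $|\Sigma|_\infty\le K$.

An entry of $\widehat\Omega$ is the average of $Z=\omega(X)X_iX_l/\tau_t$ over the whole pool. By (17) and $0\le\omega\le1$, we have $\mathbb EZ^2\le C_*/\sigma_t$ and $\|Z\|_L\le C_*L^2/\sigma_t$. So (18), with $n=n_t$, bounds $|\widehat\Omega-\Omega|_\infty$ as in (19), except with probability $M^2e^{-L}$.

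As $k^2\le C_*s^2$, the bound in (19) is at most $1/(4Kk^2)$ for $c_0$ large. By (4), each computed certificate exceeds the corresponding population eigenvalue by at most $1/(2K)$, numerical tolerance included. By (16) and $\lambda_{\max}(\Omega)\le2K^2$, all the matrix checks pass. The failure probabilities add up to less than $10M^4e^{-L}$. □

### 4.3. Proof of Theorem 6

We hide a sparse direction as in [11]. The distribution along that direction is changed only in a slab of probability $O(\varepsilon)$.

**Lemma 11.** *For every $0<\zeta<1$ there are $0<t\le1$ and a law $F$ on $\mathbb R$, with bounded support and bounded density, whose first three moments are $0,1,0$ and which satisfies $F([t,\infty))\ge1-\zeta$.*

*Proof.* Let $I=[-\sqrt{3/\zeta},\sqrt{3/\zeta}]$ and let $u_t$ be the uniform density on $[t,2t]$. The map from polynomials of degree at most three to their moments of orders $0,\dots,3$ on $I$ is a linear bijection. So there is a unique such polynomial $p_t$ for which $(1-\zeta)u_t+\zeta p_t\mathbf 1_I$ has moments $1,0,1,0$. As $t\to0$, the moments of $p_t$ tend to $1,0,1/\zeta,0$, which are those of the uniform density on $I$. Hence $p_t$ is positive on $I$ for small $t$. □

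The next lemma is the correlation argument of [12], in the form that we need.

**Lemma 12.** *Let $P_v$, $v\in V$, be finitely many laws with densities $1+\psi_v$ with respect to $P_0$. Suppose that $P_0\psi_v^2\le\chi$, that $|P_0\psi_v\psi_{v'}|\le\chi\rho$ for $v\ne v'$, and that $n\le1/(4\chi\rho)$. Then, for each query $f$, the number $P_0f$ is a valid answer under $P_v$ for all but at most $1/\rho$ indices $v$.*

*Proof.* Suppose the answer is invalid for $l\ge1$ indices. For these, put $e_v=P_vf-P_0f$, and let $\varsigma^2$ be the variance of $f$ under $P_0$. As $e_v\ne0$, we have $\varsigma>0$. By (9),

$$\varsigma^2\le P_0f(1-P_0f)\le P_vf(1-P_vf)+|e_v|<2ne_v^2 .$$

The Cauchy–Schwarz inequality gives

$$\frac{l\varsigma}{\sqrt{2n}}<\sum_v|e_v|=P_0\Big[(f-P_0f)\sum_v\mathrm{sgn}(e_v)\psi_v\Big]\le\varsigma\sqrt{\chi l+\chi\rho l^2}.$$

Since $1/(2n)\ge2\chi\rho$, it follows that $l<1/\rho$. □

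*The directions.* Write $x=(x_1,x')$ with $x'\in\mathbb R^{M-1}$. Choose a prime $p\in[M/(2s),M/s]$. Then $p\ge s$, $p^4\ge M$ and $(s-1)p\le M-1$. Index $(s-1)p$ of the coordinates of $x'$ by $\{1,\dots,s-1\}\times\mathbb F_p$. Let $V$ consist of the normalized indicator vectors of the graphs of polynomials of degree at most $4j+4$ over $\mathbb F_p$. For $s>4j+5$,

$$|V|=p^{4j+5},\qquad 0\le v\cdot v'\le\frac{4j+4}{s-1}\quad(v\ne v').$$

*The laws.* Apply Lemma 11 with $\zeta=d/(60\alpha)$ to obtain $t_1$ and $F_1$. Choose $t_2\ge1$ with $\int_{t_2}^\infty\Phi(-u)\,du\le\zeta t_1$, where $\Phi$ is the standard normal distribution function. Apply Lemma 11 again, with $\zeta t_1/t_2$ in place of $\zeta$, to obtain $F_2$. These choices depend only on $\alpha$ and $d$. Set $\theta=20\varepsilon/(dt_1)$, so that $\theta t_1\le1$ for $c$ small.

Under $P_0$, let $X$ be standard normal. The label $Y$ is a fair coin if $|X_1|\le\theta t_1$, and equals $\mathrm{sgn}(X_1)$ otherwise. Under $P_0$, every classifier has risk at least

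$$d\,P_0\{|X_1|\le\theta t_1\}\ge0.4\,d\theta t_1=8\varepsilon.\tag{20}$$

Under $P_v$, the pair $(X_1,Y)$ has the same law as under $P_0$. Given this pair, the part of $X'$ orthogonal to $v$ is standard normal and independent of $Z=Y\,v\cdot X'$. The conditional law of $Z$ is

$$F_1\ \text{ if }|X_1|\le\theta t_1,\qquad F_2\ \text{ if }\theta t_1<|X_1|\le\theta t_2,\qquad N(0,1)\ \text{ otherwise}.$$

The vector $(1,\theta v)$ is $s$-sparse and has margin $YX_1+\theta Z$. In the three regions, a negative margin requires $Z<t_1$, $Z<0$ and $Z<-|X_1|/\theta$, respectively. The density of $|X_1|$ is at most one, so each region contributes at most $\zeta\theta t_1$ to the error. Thus, under $P_v$,

$$\alpha\,\mathrm{opt}+\varepsilon\le3\alpha\zeta\theta t_1+\varepsilon=2\varepsilon.\tag{21}$$

*The correlations.* Given $(X_1,Y)$, the function $\psi_v=dP_v/dP_0-1$ is a bounded function of $Y\,v\cdot X'$, and it vanishes if $|X_1|>\theta t_2$. Its Hermite coefficients of orders $0,\dots,3$ are zero. Normalized Hermite polynomials of two standard normal variables with correlation $r$ are orthogonal for different degrees, and have inner product $r^i$ in degree $i$. Therefore

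$$|P_0\psi_v\psi_{v'}|\le\chi\,|v\cdot v'|^4,\qquad \chi=C(\alpha,d)\,\varepsilon,$$

for all $v,v'\in V$. Put $\rho=\{(4j+4)/(s-1)\}^4\ge p^{-4}$. For $c$ small, the number $n_*=cs^4/\varepsilon$ satisfies $1/\varepsilon\le n_*\le1/(4\chi\rho)$. An answer that is valid for $n_*$ is valid for every $n\le n_*$.

*Conclusion.* Suppose an algorithm as in the theorem exists, and answer each query $f$ by $P_0f$. By completeness, it returns a classifier with probability at least $2/3$ over its random seed. Fix such a seed, and regard the loss function $\ell$ of the returned classifier as one more query. By Lemma 12, all the answers are valid under $P_v$ with parameter $n_*$, except for at most

$$(M^j+1)p^4\le2p^{4j+4}<|V|/2$$

indices $v$. For the other indices, (9) gives $P_0\ell\le2P_v\ell+1/n_*$. With (20) this yields $P_v\ell\ge3.5\,\varepsilon$, which exceeds the bound in (21).

Under $P_v$, let the oracle answer $P_0f$ whenever this is valid, and $P_vf$ otherwise. Averaging over $v$ and the seed, we find a $v$ under which the algorithm returns a classifier that violates its risk bound with probability greater than $1/3$. This contradicts soundness. □
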